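# Worst-Case Jamming Threshold of Flexible Flocking Control for Multi-agent Unicycle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible flocking replaces the fixed inter-agent distance of an α-lattice by a desired spacing that adapts within a band $(a,b)$. This paper determines how large the ratio $\rho=b/a$ must be before the flocking energy of $N$ agents has no *jam*, that is, no local minimum with nonzero spacing error. If $\rho>\lfloor N/2\rfloor$, there is no jam for any graph and any strictly convex edge potentials. If $N\ge4$ and $\rho\le\lfloor N/2\rfloor-\frac12$, then for suitable edge-dependent potentials an open set of states of the unicycle system in a quadratic field is trapped forever. For every $\rho\ge3$, the unweighted quadratic potential in such a field already traps a complete graph of fewer than $\pi\rho+2$ agents, with any gain and the standard initialization of the policy. The required ratio is therefore linear in $N$, although error-free configurations exist at ratio $\sqrt{2N}$. The examples disprove the convergence claims made for this controller on static and dynamic graphs. Almost global convergence above the threshold is not claimed.

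## I. Introduction

Cohesion and separation are two of Reynolds's flocking rules [1]. In control design they are commonly encoded by an α-lattice, in which all neighbors are equally far apart [2]. Most communication graphs admit no such configuration. Li and Jayawardhana [3] addressed this with an adaptive spacing policy (ASP), which lets each edge adjust its desired spacing between $a=d_{\rm nom}\exp(-\lambda)$ and $b=d_{\rm nom}\exp(\lambda)$. Spacings negotiated within fixed bounds also appear in the recent work of Jardine and Givigi [4].

Theorem III.1 of [3] asserts that the spacing errors vanish for every connected graph, every strictly convex potential and every $\lambda>0$. Some restriction is clearly needed, because $N$ mutual neighbors fit in the band only if $\rho=b/a$ is at least of order $\sqrt N$. A square grid shows that $\rho\ge\sqrt{2N}$ is enough for them to fit. The harder question is how wide the band must be so that the flock cannot get stuck.

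For exact distance targets, undesired minima have been studied extensively. They can be excluded on triangulated graphs [5]. They occur on complete graphs [6], [7], where they disappear if the points may move in extra dimensions [7]–[9]. Penalties for interval constraints are classical in molecular distance geometry [10]. To our knowledge, no earlier work determines the interval width that removes undesired minima on all graphs.

Our approach treats short edges as struts and long edges as cables. The constructions rely on the stress criterion of Roth and Whiteley [11] and on the prestress stability of Connelly and Whiteley [12]. One example was suggested by Reinhardt's theorem that, for odd $N$, the regular $N$-gon has maximal perimeter among convex $N$-gons of given diameter [13].

The contributions are as follows.

1. We locate the worst-case jamming threshold, over all graphs and edge-dependent convex potentials, to within $\frac12$ for every $N\ge4$. If $k\ge1$ is an integer and $k<\rho\le k+\frac12$, the smallest flock that can jam has exactly $2k+2$ agents.
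2. For the quadratic potential of [3] in a quadratic field, we prove failure from an open set of initial positions and headings at ratios up to about $N/\pi$.
3. We show that redesigning the potential cannot remove this linear growth. For odd $N\ge5$, every fixed choice of convex potentials on the complete graph has a trap at ratios near $N/\pi$. So does the barrier potential of [3] for dynamic graphs, if the sensing range exceeds the band.

Section II describes the closed loop and formulates the problem. Section III proves the threshold for static graphs. Section IV treats prescribed potentials on complete and dynamic graphs. Section V evaluates the bounds for the parameters of [3], and Section VI concludes.

## II. Preliminaries

Consider $N\ge2$ unicycles with positions $q_i\in\mathbb R^2$ and headings $\theta_i$. Put $o_i=(\cos\theta_i,\sin\theta_i)$ and $o_i^\perp=(\sin\theta_i,-\cos\theta_i)$. Agent $i$ measures the field gradient $X_i=\nabla J(q_i)$. Throughout, the field is $J(q)=\frac h2\|q\|^2$ with $h\ne0$, which is the standard flocking case of [3]. Thus $X_i=hq_i$. Configurations $X=(X_1,\dots,X_N)$ that differ by a translation are identified.

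### A. Communication Topology and Closed Loop

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with degrees $N_i$. For each edge, the spacing, desired spacing and error are

$$\mu_{ij}=\|X_i-X_j\|,\qquad D_{ij}=d_{\rm nom}\exp(\lambda\sigma_{ij}),\qquad e_{ij}=\mu_{ij}-D_{ij}.$$

The ASP sets $\sigma_{ij}=\tanh((d_{ij}-d_{\rm nom})/2)$, where $\dot d_{ij}=\tanh(e_{ij}/2)$. Its *standard initialization* is $\sigma_{ij}(0)=0$. The band ratio is $\rho=\exp(2\lambda)>1$.

An edge potential $p_{ij}\in C^2(\mathbb R)$ is *admissible* if it is strictly convex with minimum $p_{ij}(0)=0$. Different edges may have different potentials. The example in [3] is $p_{ij}(e)=e^2/2$.

Let $V=\sum_{\mathcal E}p_{ij}(e_{ij})$, $g_i=\partial V/\partial X_i$ and $\kappa_i=K_f/N_i$, where $K_f>0$ is the gain. The closed loop of [3] is

$$\dot X_i=-h^2\kappa_i(o_i\cdot g_i)\,o_i,\qquad \dot\theta_i=h\kappa_i\,o_i^\perp\cdot g_i,\qquad \dot\sigma_{ij}=\tfrac12(1-\sigma_{ij}^2)\tanh\frac{e_{ij}}2. \tag{1}$$

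It is defined while no two neighbors coincide, and it extends to $\sigma_{ij}\in[-1,1]$. Along its solutions,

$$\dot V=-\sum_ih^2\kappa_i(o_i\cdot g_i)^2-\frac\lambda2\sum_{\mathcal E}D_{ij}(1-\sigma_{ij}^2)\,p_{ij}'(e_{ij})\tanh\frac{e_{ij}}2\le0. \tag{2}$$

The invariance argument in [3] overlooks that $d_{ij}$ can be unbounded. In that case the factor $1-\sigma_{ij}^2$ can tend to zero while the error persists.

### B. Jams and Traps

Let $\Pi$ be the projection of $\mathbb R$ onto $[a,b]$. For $\sigma_{ij}(0)\in(-1,1)$, the scalar equation for $d_{ij}$ gives

$$\mu_{ij}(t)\to\ell\quad\Longrightarrow\quad D_{ij}(t)\to\Pi(\ell). \tag{3}$$

Minimizing $V$ over the desired spacings yields the reduced energy

$$U(X)=\sum_{\mathcal E}p_{ij}\big(\mu_{ij}-\Pi(\mu_{ij})\big)\le V.$$

It vanishes exactly when all spacings lie in $[a,b]$.

**Definition II.1.** A *jam* is a local minimizer of $U$, not necessarily strict, at which $U>0$. A *trap* is a compact set $\mathcal K$ of configurations without coincident neighbors such that $0<\min_{\mathcal K}U<\min_{\partial\mathcal K}U$.

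Every trap contains a jam. The next lemma relates both notions to the dynamics.

**Lemma II.2.**

1. *If $\mathcal K$ is a trap, then the set $\mathcal O_{\mathcal K}$ of states with $X\in\operatorname{int}\mathcal K$, $|\sigma_{ij}|<1$ and $V<\min_{\partial\mathcal K}U$ is nonempty, open and forward invariant. Its solutions exist for all $t\ge0$, and $\max|e_{ij}|$ stays bounded away from zero. For all sufficiently small $K_f$, an open set of initial positions and headings reaches $\mathcal O_{\mathcal K}$ under the standard initialization.*
2. *If there is no jam, then every connected component of a sublevel set $\{U<c\}$ contains a zero of $U$. Moreover, every nonempty compact set of states of (1) that attracts a neighborhood of itself contains a state with $e=0$.*

*Proof.* 1) Let $X^*$ minimize $U$ on $\mathcal K$. Taking $X=X^*$ and $D_{ij}$ close to $\Pi(\mu_{ij})$ gives a state in $\mathcal O_{\mathcal K}$. By (2) and $U\le V$, a solution starting in this set cannot reach $\partial\mathcal K$. It is therefore global and satisfies $V\ge\min_{\mathcal K}U>0$.

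For $K_f=0$, the solution with $X(0)=X^*$ and $\sigma(0)=0$ enters $\mathcal O_{\mathcal K}$ in finite time by (3). Continuous dependence on the gain and on the initial state gives the last claim.

2) Since $\mathcal G$ is connected, the sublevel sets of $U$ are bounded. Each component of $\{U<c\}$ thus contains a local minimizer, which must be a zero.

Let $z$ minimize $V$ on a compact attracting set. By (2), $z$ is a local minimizer of $V$. Convexity in each $D_{ij}$ gives $D_{ij}=\Pi(\mu_{ij})$ at $z$. As $\Pi$ is continuous, the configuration of $z$ locally minimizes $U$. Hence $V(z)=0$. ∎

We recall some facts from rigidity theory [11], [12]. For a displacement $\xi=(\xi_i)$, let $\xi_{ij}^\parallel$ and $\xi_{ij}^\perp$ be the components of $\xi_j-\xi_i$ along and across $X_j-X_i$. A framework is *infinitesimally rigid* if only infinitesimal rigid motions have $\xi_{ij}^\parallel=0$ on all edges.

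A *self-stress* assigns tensions $T_{ij}$ to the edges so that $\sum_jT_{ij}(X_j-X_i)/\mu_{ij}=0$ at every vertex. Negative tension is compression. For an infinitesimally rigid framework, the self-stresses form a space of dimension $|\mathcal E|-2N+3$ that depends smoothly on $X$.

Four points with no three collinear have an affine dependence $(\gamma_i)$, and the self-stresses of their complete graph are the multiples of $T_{ij}=\gamma_i\gamma_j\mu_{ij}$. For a triangle with an interior point, this stress compresses the three inner edges and tensions the outer ones. For a convex quadrilateral, it compresses the sides and tensions the diagonals.

All explicit traps below come from the second-derivative test, in the following form.

**Hessian test.** Suppose that $U(X^*)>0$ and no spacing of $X^*$ equals $0$, $a$ or $b$. On the edges outside the band, put $e_{ij}^*=\mu_{ij}-\Pi(\mu_{ij})$, $T_{ij}=p_{ij}'(e_{ij}^*)$ and $w_{ij}=p_{ij}''(e_{ij}^*)$. Then $\nabla U(X^*)=0$ exactly when $T$ is a self-stress. The Hessian is the sum over these edges

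$$H(\xi)=\sum\Big[w_{ij}(\xi_{ij}^\parallel)^2+\frac{T_{ij}}{\mu_{ij}}(\xi_{ij}^\perp)^2\Big]. \tag{4}$$

If $T$ is a self-stress and $H$ is positive definite on a complement of the rigid motions, then every sufficiently small compact neighborhood of the set of rotations of $X^*$ is a trap, with minimum value $U(X^*)$.

### C. Problem Formulation

**Jamming Threshold Problem.** Determine the supremum $\rho^*(N)$ of the ratios $\rho$ for which some connected graph on $N$ agents, with some admissible potentials, has a jam.

We also ask how far the threshold can be lowered when the designer chooses the potentials.

## III. Jamming Threshold for Static Graph

We first exclude jams for $\rho>\lfloor N/2\rfloor$ and then construct traps just below this value.

### A. Absence of Jams in a Wide Band

The proof looks for a group of agents that is too central to carry a long edge and too weakly attached to resist buckling. The following lemma provides one.

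**Lemma III.1.** *Let $S$ be a connected graph on $n$ vertices, with graph distance $\delta$. There is a nonempty vertex set $W$ such that at most two vertices outside $W$ have a neighbor in $W$, and $\delta(x,z)\le\lfloor n/2\rfloor$ for every $x\in W$ and every vertex $z$.*

*Proof.* Let $u,v$ realize the diameter $L$, and put $F=2L+1-n$. If $F\le1$, take $W$ to be the whole vertex set. Assume from now on that $F\ge2$.

*Step 1: decomposition.* Call a vertex a *junction* if it lies on every $u$–$v$ path. This includes $u$ and $v$. Order the junctions along a shortest such path. After they are removed, each remaining component is adjacent either to one junction or to two consecutive ones, since otherwise a junction could be bypassed.

A *link* consists of two consecutive junctions and all components adjacent to both. A *pendant piece* consists of one junction and all components adjacent only to it, provided there is at least one. List the links and pendant pieces in order from $u$ to $v$ as $Q_1,\dots,Q_s$. Let $c_{i-1},c_i$ be the end junctions of $Q_i$, which are equal for a pendant piece. Put

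$$l_i=\delta(c_{i-1},c_i),\qquad f_i=2l_i+1-|Q_i|.$$

Since $\sum l_i=L$ and $\sum(|Q_i|-1)=n-1$, we have $\sum f_i=F$.

A pendant piece has $f_i\le-1$. A link is either a single edge or contains a cycle through both ends. For nonadjacent ends this is Menger's theorem, because a separating vertex would be another junction. The cycle has at least $2l_i$ vertices. Hence every piece satisfies $f_i\le\min(1,l_i)$.

A link with $f_i\in\{0,1\}$ has two further properties.

- (a) Each of its vertices is within distance $l_i$ of each end, and any two of its vertices are within distance $l_i+1-f_i$.
- (b) If $f_i=1$, its only vertex at distance $l_i$ from one end is the other end.

Indeed, if $f_i=1$, the link is an edge or has a spanning cycle of length $2l_i$ on which the ends are opposite. Both properties follow. If $f_i=0$ and the cycle is spanning, (a) is also clear. Otherwise the cycle has length $2l_i$, the ends are opposite on it, and there is one extra vertex. That vertex cannot have an end as its only neighbor, since it would then belong to a pendant piece. For each end, it thus has a neighbor within distance $l_i-1$ of that end. This proves (a).

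*Step 2: choice of $W$.* Put $j=\lfloor F/2\rfloor-1$, so that $j\ge0$ and $F\ge2j+2$. The partial sums $F_i=f_1+\dots+f_i$ start at $F_0=0$, end at $F$, and increase by at most one per step. Let $\beta$ be the first index with $F_\beta=j+2$. Let $\alpha-1$ be the last earlier index with $F_{\alpha-1}\le j$. Then

$$\alpha<\beta,\qquad F_{\alpha-1}=j,\qquad f_\alpha=f_\beta=1,\qquad f_i=0\quad(\alpha<i<\beta).$$

In particular, $Q_\alpha,\dots,Q_\beta$ are all links. Put $c=c_{\alpha-1}$, $c'=c_\beta$, $\Delta=l_\alpha+\dots+l_\beta$ and

$$W=(Q_\alpha\cup\dots\cup Q_\beta)\setminus\{c,c'\}.$$

This set contains $c_\alpha$, and its only outside neighbors are $c$ and $c'$. From $f_i\le l_i$ we get

$$\delta(u,c)\ge j,\qquad \delta(c',v)\ge F-j-2\ge j. \tag{5}$$

*Step 3: distances.* Fix $x\in W$. We claim that $\delta(x,z)\le\Delta-1$ for $z\in W\cup\{c,c'\}$. If $x$ and $z$ share a link, this follows from (a). Otherwise (a) bounds their distance by the sum of $l_i$ over their two links and the links between them. This sum is at most $\Delta-1$ unless the two links are $Q_\alpha$ and $Q_\beta$. In that case (b) improves the bound by one, because $x\ne c,c'$. The claim follows, and $\Delta-1\le L-1-j$ by (5).

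If $z$ lies in a piece after $Q_\beta$, then $\delta(u,c')+\delta(c',z)=\delta(u,z)\le L$. Thus $\delta(c',z)\le\delta(c',v)$, and (5) gives

$$\delta(x,z)\le\Delta-1+\delta(c',v)=L-1-\delta(u,c)\le L-1-j.$$

The pieces before $Q_\alpha$ are symmetric. Finally, $L-1-j=L-\lfloor F/2\rfloor=\lfloor n/2\rfloor$. ∎

**Theorem III.2.** *If $\rho>\lfloor N/2\rfloor$, then no graph on $N$ agents has a jam, for any admissible potentials. In particular, the conclusions of Lemma II.2(2) hold on every connected graph.*

*Proof.* Suppose otherwise. Among all graphs on $N$ vertices, connected or not, and all admissible potentials, choose a jam $X$ with the fewest edges. No spacing lies in $(a,b)$, since such an edge could be deleted without changing $U$ near $X$. Call an edge a *strut* if $\mu_{ij}\le a$ and a *cable* if $\mu_{ij}\ge b$.

*Step 1: the jam cannot be loosened.* A *release* is a continuous motion $X(t)$ starting at $X$ such that, for all small $t>0$, no strut is shorter than at $X$, no cable is longer, and some edge has a different length. We show that none exists.

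Along a release, no term of $U$ exceeds its initial value. By local minimality, every term keeps its value for small $t$, and $X(t)$ is again a jam. Each term is strictly monotone on either side of the band. An edge whose length has changed must therefore have moved from $a$ or $b$ into $(a,b)$. Deleting it gives a jam with fewer edges, a contradiction.

*Step 2: cables stay within strut components.* Call the connected components of the strut graph *clusters*, including isolated vertices. In a cluster of $n$ vertices, a spanning tree drawn with straight edges has total length at most $(n-1)a$. The midpoint of a longest path of this tree is thus within distance $(n-1)a/2$ of every vertex of the cluster.

Let $z_i$ be this point for the cluster containing $i$, and consider $X_i(t)=X_i-tz_i$. Distances within clusters are unchanged. For a cable between two clusters,

$$\frac{d}{dt}\Big|_{t=0}\frac{\mu_{ij}^2}2=-(X_i-X_j)\cdot(z_i-z_j)\le-\mu_{ij}\Big(\mu_{ij}-\frac{(N-2)a}2\Big)<0.$$

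Such a cable would make the motion a release. Hence both ends of every cable lie in one cluster.

*Step 3: buckling.* Since $U(X)>0$, there is an edge, and so some cluster has at least two vertices. Apply Lemma III.1 to its strut graph. Every vertex of $W$ is within Euclidean distance $\lfloor N/2\rfloor a<b$ of every vertex of that cluster. By Step 2, all edges meeting $W$ are struts.

The set $W$ has at most two outside neighbors. Choose coordinates in which they lie on the horizontal axis. There are two cases.

- Some strut meeting $W$ has ends at different heights. Multiply the height of each vertex of $W$ by $1+t$. No strut shortens, and this one lengthens.
- Every strut meeting $W$ has ends at equal heights. Move one vertex of $W$ vertically. It has at least one strut, and all its struts lengthen.

No cable moves in either case. Both motions are releases, contradicting Step 1. ∎

Steps 2 and 3 also prove a purely geometric fact. A rigid planar tensegrity on $N$ points, made of cables and struts with at least one of each, has a cable at most $\lfloor N/2\rfloor$ times as long as its longest strut.

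Theorem III.2 does not exclude saddle points. For example, take the $N$-cycle with quadratic potentials and place its agents in order on a line with gaps $(a+b)/N$. This is a critical point with $U>0$ whenever $\rho<N-1$.

### B. Traps Below the Threshold

**Theorem III.3.** *Let $N\ge4$, $k=\lfloor N/2\rfloor-1$ and $1<\rho<\sqrt{k^2+k+1}$. There are admissible edge-dependent potentials for which the complete graph on $N$ agents has a trap. If $N$ is odd, the potentials can be taken as $w_{ij}e^2/2$ with $w_{ij}>0$, and the graph can instead be taken connected with maximum degree four.*

*Proof.* It suffices to construct a trap on a connected spanning subgraph, with all agents at distinct points. Adding the missing edges with potential $\eta e^2/2$ preserves the strict inequalities of Definition II.1 for small $\eta>0$.

*Case 1: $N=2k+2$.* Take three rays from a point $O$ at mutual angles of $120^\circ$. Place agents at $O$, at the points $A_i$ and $B_i$ at distance $i=1,\dots,k$ on the first two rays, and at the point $C$ at distance one on the third ray.

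The struts are the $2k+1$ unit edges of this tripod. The cables are the sides of the triangle $A_kB_kC$, together with the *braces* $A_iB_k$ and $B_iA_k$ for $1\le i<k$. Every cable has length at least $\sqrt{k^2+k+1}$, and there are $2N-2$ edges in total.

This framework is infinitesimally rigid. To see this, take a displacement that preserves all lengths to first order, and subtract a rigid motion so that it vanishes on the triangle. The straight legs force it to vanish at $O$ and to have no component along either leg. The braces then force the transverse components to vanish.

The self-stresses therefore form a line. It is spanned by the four-point stress of $O,A_k,B_k,C$, carried along the legs. This stress compresses every strut, tensions the triangle, and vanishes on the braces.

Now move $A_i$ and $B_i$ by $\epsilon\,i(k-i)$ normal to their own leg, away from the other long leg. For small $\epsilon>0$, infinitesimal rigidity and all nonzero signs of the stress persist. The leg through $A_i$ now lies on a parabola. For $i<k$, all three neighbors of $A_i$ lie strictly on one side of the tangent at $A_i$. Its two struts are compressed, so force balance requires tension in its brace. The same holds at $B_i$. We obtain a self-stress $T$ that is negative on all struts and positive on all cables.

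Since $\rho<\sqrt{k^2+k+1}$, for small $\epsilon$ we can rescale so that all struts are shorter than $a$ and all cables are longer than $b$. Then $T_{ij}$ and $e_{ij}^*$ have the same sign. Choose $p_{ij}'$ to be a smooth, strictly increasing function through $(0,0)$ and $(e_{ij}^*,T_{ij})$, with slope $w$ at the second point. By infinitesimal rigidity, (4) is positive definite on a complement of the rigid motions once $w$ is large. The Hessian test gives a trap.

*Case 2: $N=2m+1$, with $m=k+1$.* Define a zigzag $X_0,\dots,X_{2m}$ with unit edges by

$$X_i-X_{i-1}=\big(\cos\psi_i,(-1)^i\sin\psi_i\big),\qquad \psi_i=\frac\pi3+\epsilon y_i,$$

where the numbers $y_i$ are chosen below. The struts are the zigzag edges $\{i-1,i\}$ and the *row edges* $\{i-1,i+1\}$. The two cables are $\{0,2m-1\}$ and $\{1,2m\}$. The maximum degree is four.

At $\epsilon=0$, the struts form an infinitesimally rigid strip of equilateral triangles. Its outline is a trapezoid whose diagonals are the cables, each of length $\sqrt{m^2-m+1}=\sqrt{k^2+k+1}$. The space of self-stresses has dimension two.

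Let $T(0)$ be the four-point stress of the trapezoid, carried along the rows. It tensions the cables and compresses both rows and both end edges. Write $C_i>0$ for its compression in the row containing $i$. For any self-stress, write $f_i$ for the compression in $\{i-1,i\}$. The inner values $f_2,\dots,f_{2m-1}$ vanish for $T(0)$, and we need to make them positive.

At $\epsilon=0$, vertical balance gives $f_i+f_{i+1}=0$ for $2\le i\le2m-2$. A self-stress with $f_2=0$ is thus supported on the trapezoid and its diagonals, so it is a multiple of $T(0)$. Hence $f_2$ is a nonzero linear functional on the two-dimensional stress space. We can therefore extend $T(0)$ to a smooth family of self-stresses $T(\epsilon)$ with $f_2=\epsilon$.

Choose $y_1,\dots,y_{2m}$ recursively so that

$$C_i(y_{i+2}-y_{i+1}-y_i+y_{i-1})=2\sqrt3,\qquad 2\le i\le2m-2.$$

Adding a constant makes all $y_i$ positive. The row edge $\{i-1,i+1\}$ has inclination $(-1)^i(\psi_i-\psi_{i+1})/2$. Vertical balance at vertex $i$ therefore reads

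$$\frac{\sqrt3}2(f_i+f_{i+1})=\frac{\epsilon C_i}2(y_{i+2}-y_{i+1}-y_i+y_{i-1})+O(\epsilon^2)=\sqrt3\,\epsilon+O(\epsilon^2).$$

By induction, $f_i=\epsilon+O(\epsilon^2)$ on every inner zigzag edge. So $T(\epsilon)$ compresses all struts and tensions both cables for small $\epsilon>0$.

Scale the configuration by $a(1-\epsilon^2)$. The zigzag edges then have $e^*=-a\epsilon^2$. The row edges had length $2\cos((\psi_i+\psi_{i+1})/2)<1$, so they have $e^*<0$ and $|e^*|=O(\epsilon)$. The cables are longer than $b$ for small $\epsilon$.

Set $w_{ij}=T_{ij}(\epsilon)/e_{ij}^*>0$. Every strut weight is at least a positive constant times $1/\epsilon$, while the coefficients $T_{ij}/\mu_{ij}$ stay bounded. The limiting strip is infinitesimally rigid, so the first term of (4) dominates on a complement of the rigid motions. The Hessian test again gives a trap. ∎

**Corollary III.4.** *For $N\ge4$,*

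$$\Big\lfloor\frac N2\Big\rfloor-\frac12<\rho^*(N)\le\Big\lfloor\frac N2\Big\rfloor.$$

*If $k\ge1$ is an integer and $k<\rho<\sqrt{k^2+k+1}$, then the least number of agents for which some graph and admissible potentials have a jam is exactly $2k+2$. The same holds for traps.*

*Proof.* Combine Theorems III.2 and III.3, and note that $\sqrt{k^2+k+1}>k+\frac12$. ∎

## IV. Application in Complete and Dynamic Interaction Topology

The potentials in Theorem III.3 were chosen to make the flock jam. We now show that linear growth of the band is also necessary when they are prescribed.

Let $N=2m+1\ge5$ and $\varphi=\pi/(2N)$. In the regular $N$-gon, the ratio of a longest diagonal to a side is

$$R_N=\frac1{2\sin\varphi}>\frac N\pi.$$

Below, *diagonal* means one of the $N$ longest diagonals. Tension $-1$ on the sides and $1/R_N$ on the diagonals is a self-stress, because the radial forces $2\sin2\varphi$ and $2\cos\varphi/R_N$ are equal.

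**Lemma IV.1.** *Every displacement $\xi$ of the regular $N$-gon that is orthogonal to the rigid motions satisfies*

$$\sum_{\rm sides}(\xi_{ij}^\perp)^2\le4\sum_{\rm sides,\ diagonals}(\xi_{ij}^\parallel)^2. \tag{6}$$

*The right-hand side vanishes only for $\xi=0$.*

*Proof.* Identify the plane with $\mathbb C$ and take $X_j=\zeta^j$, where $\zeta=\exp(2\pi\mathrm i/N)$. Expand $\xi_j=\sum_nc_n\zeta^{nj}$, where $n$ runs over $1$ and $1\pm q$ for $q=1,3,\dots,N-2$. These indices represent each residue modulo $N$ once. On the chord $\{j,j+s\}$ with $1\le s\le m$,

$$\xi^\parallel+\mathrm i\,\xi^\perp=\sum_n2c_n\sin(2ns\varphi)\exp\Big(\frac{2\pi\mathrm i\,(n-1)(j+s/2)}N\Big).$$

Orthogonality to rotations makes $c_1$ real, so this term contributes nothing to $\xi^\perp$. The term $n=1$ and the different pairs $n=1\pm q$ are mutually orthogonal under summation over $j$. For a fixed $q$, put

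$$A_s=2c_{1+q}\sin(2(1+q)s\varphi),\qquad B_s=2\,\overline{c_{1-q}}\,\sin(2(1-q)s\varphi).$$

This pair contributes $\frac N2|A_s+B_s|^2$ to $\sum_j(\xi^\parallel)^2$ and $\frac N2|A_s-B_s|^2$ to $\sum_j(\xi^\perp)^2$.

For even $n$ we have $\sin(2nm\varphi)=-(-1)^{n/2}\sin(n\varphi)$. The integers $(1+q)/2$ and $(1-q)/2$ have opposite parity. Hence $|A_m+B_m|=|xA_1-yB_1|$, where

$$x=\frac1{2\cos((q+1)\varphi)}\ \ge\ y=\frac1{2\cos((q-1)\varphi)}\ \ge\ \frac12.$$

Now use the identity

$$(x+y)(A_1-B_1)=2(xA_1-yB_1)-(x-y)(A_1+B_1).$$

Since $4+(x-y)^2\le4(1+x-y)^2\le4(x+y)^2$, the Cauchy–Schwarz inequality gives

$$|A_1-B_1|^2\le4\big(|A_1+B_1|^2+|A_m+B_m|^2\big).$$

Summing over $q$ proves (6). If its right-hand side vanishes, then $\xi_{j+1}=\xi_j$ for all $j$. Thus $\xi$ is a translation, and so $\xi=0$. ∎

**Theorem IV.2.** *Let $N\ge5$ be odd and $\frac45R_N\le\rho<R_N$. Consider (1) on the complete graph with $p_{ij}(e)=e^2/2$, any $K_f>0$, and the standard initialization. There is a nonempty open set of initial positions and headings whose solutions exist for all $t\ge0$ and satisfy*

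$$\limsup_{t\to\infty}\sum_{\mathcal E}e_{ij}(t)<0.$$

*For every $\rho\ge3$, the hypothesis holds for some odd $N<\pi\rho+2$. If $\rho\ge7$, these $N$ agents also have a configuration with all spacings in $(a,b)$.*

*Proof.* Write $R=R_N$. Let $X^*$ be the regular $N$-gon with side

$$\ell^*=\frac a{1+\tau},\qquad\text{where }\ \tau=\frac{R-\rho}{\rho+1/R}\in\Big(0,\frac14\Big).$$

Its errors are $e^*=-\tau\ell^*$ on the sides and $e^*=\tau\ell^*/R$ on the diagonals, so they form a self-stress. Any other chord has length at least $2\ell^*\cos2\varphi>\frac54\ell^*>a$ and at most $(R-1/R)\ell^*<b$. By (4) and (6), for $\xi$ orthogonal to the rigid motions,

$$H(\xi)\ge(1-4\tau)\sum_{\rm sides,\ diagonals}(\xi_{ij}^\parallel)^2.$$

The Hessian test gives arbitrarily small traps $\mathcal K$ around the rotations of $X^*$.

We have $V-U\ge\frac12\sum(D_{ij}-\Pi(\mu_{ij}))^2$. For small $\mathcal K$, the errors on $\mathcal O_{\mathcal K}$ are therefore uniformly close to $e^*$. Their sum is then bounded above by a negative constant, since $\sum e_{ij}^*=N\tau\ell^*(1/R-1)<0$.

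It remains to reach $\mathcal O_{\mathcal K}$ with the given gain. Start from a regular polygon with radial headings and $\sigma=0$. By symmetry, each $g_i$ is radial, the headings stay fixed, and the polygon stays regular. Let $\ell$ be its side. Let $r_s\ell$ and $D_s$ be the length and desired spacing of the chords $\{j,j+s\}$, for $1\le s\le m$. Then

$$\dot\ell=-\gamma\sum_sr_se_s,\qquad e_s=r_s\ell-D_s,$$

for a constant $\gamma>0$. The side increases when $\ell<a/R$ and decreases when $\ell>b$. It thus stays in a compact subset of $(0,\infty)$.

Apply LaSalle's principle with $\sigma_s\in[-1,1]$. At every limit point, $\sum r_se_s=0$, and for each $s$ either $e_s=0$ or $D_s\in\{a,b\}$. The set $I=\{s:e_s\ne0\}$ is nonempty because $\rho<R$. Therefore

$$\ell=\frac{\sum_{s\in I}r_sD_s}{\sum_{s\in I}r_s^2}$$

takes only finitely many values on the limit set. As that set is connected, $\ell(t)$ converges.

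By (3), the limit is a zero of $\ell\mapsto\sum_sr_s(r_s\ell-\Pi(r_s\ell))$. This function is nondecreasing, and it is strictly increasing near its zero $\ell^*$. Hence $\ell(t)\to\ell^*$ and $V\to U(X^*)$. The solution enters $\mathcal O_{\mathcal K}$ in finite time. By continuous dependence, so do all solutions with nearby initial positions and headings.

Finally, let $\rho\ge3$ and take the least odd $N$ with $R_N>\rho$. Since $R_9<3$, we have $N\ge11$. The sequence $R_N/N$ is decreasing, so

$$\rho\ge R_{N-2}\ge\frac{N-2}NR_N>\frac45R_N,\qquad N-2<\pi R_{N-2}\le\pi\rho.$$

Among $N$ points of a square grid with $\lceil\sqrt N\rceil$ points per side, the ratio of largest to smallest distance is less than $\sqrt{2N}$. For $\rho\ge7$, this is less than $\sqrt{2\pi\rho+4}<\rho$. ∎

Theorem IV.2 contradicts [3, Theorem III.1], even when the flocking task is feasible.

In the dynamic topology of [3], two agents are neighbors when $\mu_{ij}<r$. The edge potential proposed there is

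$$\tfrac12e_{ij}^2\,\chi(\mu_{ij}),\qquad \chi(\mu)=1+\ln^2\big(\mu(r-\mu)\big). \tag{7}$$

Define $V$ and $g_i$ from (7), and let $U$ again be the minimum of $V$ over the desired spacings. On the region where all distances lie in $(0,r)$, the graph is complete and $\dot V\le0$. Lemma II.2(1) holds for traps in this region, with the same proof.

**Theorem IV.3.** *Fix an odd $N\ge5$, a nominal spacing $d_{\rm nom}$, and either*

1. *the complete graph with any admissible potentials, or*
2. *the dynamic graph with potential (7) and range $r>d_{\rm nom}\sqrt{R_N}$.*

*Then there is $\rho_0<R_N$ such that a trap exists for every $\rho\in(\rho_0,R_N)$.*

*Proof.* In both cases $U$ is continuous in $(X,\rho)$ near the configurations considered, and it vanishes exactly when all distances lie in $[a,b]$. At $\rho=R_N$, the regular polygon $X^*$ with side $a$ is a zero of $U$. In the second case its diameter is less than $r$.

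This zero is isolated up to rigid motions, by the argument of [11]. Otherwise there would be zeros $X^{(n)}\to X^*$ with $X^{(n)}-X^*$ nonzero and orthogonal to the rigid motions. A limit $\xi$ of the normalized differences has $\xi^\parallel\ge0$ on the sides and $\xi^\parallel\le0$ on the diagonals. The self-stress gives $\sum T_{ij}\xi_{ij}^\parallel=0$, and every term is nonpositive. All terms therefore vanish, which contradicts Lemma IV.1.

Choose a small compact neighborhood $\mathcal K$ of the rotations of $X^*$ that contains no other zero. By continuity, the inequality $U(X^*)<\min_{\partial\mathcal K}U$ persists for $\rho$ close to $R_N$. For $\rho<R_N$, the band shrinks at both ends. No new zero appears, and the rotations of $X^*$ cease to be zeros. Hence $U>0$ on $\mathcal K$, and $\mathcal K$ is a trap. ∎

In the second case the condition $\lambda\le\ln(r/d_{\rm nom})$ of [3, Theorem IV.2] is satisfied. By Lemma II.2(1), its flocking conclusion fails for small gains, from an open set of initial positions and headings.

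## V. Numerical Illustration

The first simulation in [3] uses five agents with $\lambda=1$ and $d_{\rm nom}=2$. Thus $\rho\approx7.389$, which lies between $7$ and $\sqrt{57}\approx7.550$. For this band and a quadratic field, the theorems give the following conclusions without simulation.

| Agents | Potentials | Conclusion |
|---|---|---|
| $N\le15$ | any admissible | no jam on any graph |
| $N=16$ | suitable edge-dependent | trap on the complete graph |
| $N=17$ | suitable weighted quadratic | trap on a graph of maximum degree four |
| $N=25$ | $e^2/2$ | trap on the complete graph, reached at any gain |

In the last row $R_{25}\approx7.963$. The trapped polygon has side errors of about $-0.052$ and diagonal errors of about $0.0066$. Yet a $5\times5$ grid has distance ratio $4\sqrt2\approx5.657$ and fits strictly inside the band.

## VI. Conclusion

A band ratio of order $\sqrt N$ makes flexible flocking feasible, but a ratio of order $N$ is needed to rule out jams. Over all graphs and edge-dependent convex potentials, the threshold lies in $(\lfloor N/2\rfloor-\frac12,\lfloor N/2\rfloor]$ for $N\ge4$. In terms of the design parameter, $\lambda>\frac12\ln\lfloor N/2\rfloor$ removes every jam. For odd $N\ge5$, no fixed choice of admissible potentials on the complete graph lowers the threshold below $N/\pi$.

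Two questions remain open. For the unweighted quadratic potential, our bounds leave the leading constant between $1/\pi$ and $1/2$. Above the threshold, we have excluded undesired local minima and attracting sets, but we have not shown that the unicycles avoid the remaining saddle points from almost every initial state.
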